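# THE COVERAGE CAPACITY OF NOISE-ROBUST CAUSAL TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many heads does a decoder-only Transformer need to notice that one of $D$ types is missing from its prompt? For one static pooling round with $h$ heads and $R$ query slots, a recent theorem places the threshold at $hR=D$. We determine the threshold at every depth, for bounded-error models that tolerate a fixed level of adversarial noise on their attention outputs. With $L$ causal layers and $R\le D$ appended slots, the necessary and sufficient number of heads is $(D/R)^{1/(1+L(L-1)/2)}$, up to factors polylogarithmic in $D$. The lower bound holds on randomly shuffled prompts of length $2D$ and permits arbitrary positional encodings, scores, residual paths and feed-forward maps. Value width is unrestricted under Euclidean noise and polynomial under coordinatewise noise. The bound also covers noiseless unique hard attention. The matching construction uses random, length-dependent parameters and errs with probability at most $1/D$ on each prompt. With one slot and $\log^3 D$ heads, the optimal depth is therefore $\Theta(\sqrt{\log D/\log\log D})$. Asymptotically shallower robust models with that many heads need $D^{1-o(1)}$ tokens of chain of thought. Without the causal mask, two layers and one head suffice for every $D$.

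## 1 INTRODUCTION

Coverage asks whether every type on a known list occurs in the input. Language models perform poorly on related omission tasks even when they retrieve inserted text well (Fu et al., 2025). Anonymous (2027) analyzes coverage for a single round of static attention. In that model, stable approximation at all lengths is possible exactly when $hR\ge D$, so heads and slots are interchangeable in the absence of faults. That paper leaves out positional scores, contextual tokens, residual paths and further rounds, and it makes no claim that its law transfers to the decoder used in its experiments. This raises the question: *what is the coverage threshold of a full causal Transformer?*

**The missing lower-bound mechanism.** Depth could plausibly remove the threshold altogether. In a bidirectional model, each token of type $i$ looks for type $i+1$, and a second layer checks whether any of them failed. One head then handles every $D$. An argument that applies equally to encoders, such as containment in a circuit class, cannot by itself prove a lower bound for this task. The proof must use the mask.

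The mask matters because an early token cannot distinguish an omitted type from one that has yet to arrive. We show that this ambiguity has a precise cost. Put
$$e_L=1+\binom L2=1,\ 2,\ 4,\ 7,\ 11,\ \dots$$
For noise-robust, bounded-error models, and up to polylogarithmic factors in $h$, the threshold is
$$\boxed{D\approx R\,h^{e_L}=hR\cdot h^{L(L-1)/2}.}$$
At $L=1$ this has the form of the static law. At greater depth, slots still contribute linearly, while layer $\ell+1$ multiplies the capacity by $h^\ell$.

**Why the result matters.** A polynomial head requirement survives all the ingredients that the static theory leaves out, at every constant depth. It also survives on ordinary inputs, with no repeated types and no adversarial ordering. The exponent is quadratic in depth, whereas a tree of $h$-way reads would suggest a capacity of $Rh^L$.

**Contributions.**

(i) **A lower bound at every depth.** Noise-robust softmax decoders and unique hard attention decoders need $(D/R)^{1/e_L}$ heads, up to polylogarithmic factors, to reach accuracy $2/3$ on shuffled prompts (Theorem 3.1).

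(ii) **A matching bounded-error construction.** A randomized decoder attains the same exponent on every prompt (Theorem 3.2). This determines the tradeoff among heads, slots and layers (Corollary 3.3).

(iii) **The cost of the mask.** Two bidirectional layers with one head solve the task. Shallow robust decoders with polylogarithmically many heads need a nearly linear chain of thought (Proposition 3.4 and Theorem 3.5).

## 2 Causal reads and the resources being counted

A prompt is a string $x\in\{0,1,\dots,D\}^T$, where $D\ge2$ and $0$ is a filler. It is *complete* if every type in $[D]$ occurs. We append $R\ge1$ blank slots, giving $N=T+R$ positions. Logarithms have base two.

Position $u$ starts in state $z_u^0=(u,x_u)$, and every state records its position. Head $a\in[h]$ of layer $\ell\in[L]$ has a real score function $s_{\ell a}$ and a value map $v_{\ell a}$ into $\mathbb R^d$. The layer computes
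$$A^\ell_{ua}=\frac{\sum_{u'\le u}e^{s_{\ell a}(z^{\ell-1}_u,z^{\ell-1}_{u'})}\,v_{\ell a}(z^{\ell-1}_{u'})}{\sum_{u'\le u}e^{s_{\ell a}(z^{\ell-1}_u,z^{\ell-1}_{u'})}}+\xi^\ell_{ua},\qquad z^\ell_u=F_\ell(z_u^{\ell-1},A^\ell_{u1},\dots,A^\ell_{uh}).\tag{1}$$
A joint readout $G(z^L_{T+1},\dots,z^L_N)$ answers "complete" or "incomplete". All these maps are arbitrary and may depend on $D$ and $T$.

The range of $v_{\ell a}$ has finite diameter $V_{\ell a}$. Noise is *admissible at level $\eta$* if $\|\xi^\ell_{ua}\|\le\eta V_{\ell a}$ throughout. Diameter and noise are measured either in the Euclidean norm, in which case we put $d_*=1$, or in the infinity norm, in which case $d_*=d$. A model is *robustly correct* on $x$ if it answers correctly under all admissible noise. Its *robust accuracy* is the probability of this event under a given prompt distribution.

In the *unique hard attention* variant, each head returns the value at the visible position of highest score. Ties go to the earliest position, and there is no noise.

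**The shuffled-omission source.** Let $X$ be a uniformly random arrangement of the $D$ types, once each, and $D$ fillers. Let $j\in[D]$ be independent and uniform. Obtain $X^{-j}$ by replacing type $j$ with a filler. The distribution $\mu_D$ is the equal mixture of $X$ and $X^{-j}$.

**Correspondence with decoders, and its limits.** Equation (1) includes absolute and relative positions, normalization, residual connections and feed-forward networks of any size. We count heads, slots and layers, and place no limit on parameters or arithmetic.

Robustness also follows from Lipschitz stability. Suppose a real output lies at distance more than $\gamma$ from its decision threshold, and noise of level $\eta$ moves it by at most $\lambda\eta$. Then the decision is robust at level $\gamma/\lambda$.

Some such assumption is necessary for softmax. If $\eta<1/(2N)$, one uniform head counts the non-filler tokens and solves $\mu_D$.

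## 3 Sharp laws for depth, heads and slots

### 3.1 How many heads does a causal model need?

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 3.1 (Causal coverage bound).** *Let $L,h,R\ge1$ and $0<\eta\le1$. If a model of the form (1) has robust accuracy at least $2/3$ on $\mu_D$, then*
$$D\le R\,W^{e_L},\qquad W=C\,h\,\eta^{-2}\log^2\!D\,\log(Dd_*).\tag{2}$$
*For unique hard attention with accuracy at least $2/3$, the same bound holds with $W=Ch\log^2D$, at any width.*

**Why contextual tokens do not remove the obstruction.** Cut the prompt $m$ positions before its end. About $m/2$ types are absent from the prefix even when the prompt is complete, and a true omission adds only one more. After $\ell\ge1$ layers, a later token can account for roughly $h^\ell$ of these absences. Its next reads of the prefix therefore notice the extra one with probability at most about $h^\ell/m$.

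Suppose the last $m$ positions are unaffected by the omission after $\ell$ layers. Then roughly the last $m/h^\ell$ remain unaffected after $\ell+1$ layers. The first layer costs a factor $h$, so the exponents add to $1+1+2+\dots+(L-1)=e_L$. Section 4 and Appendices A–C give the proof.

### 3.2 Cancelling false alarms attains the bound

**Theorem 3.2 (Matching construction).** *Let $L\ge1$, $1\le R\le D\le T$ and $\eta\le1/5$. For either norm, there is a distribution over causal models with $L$ layers, $R$ slots and*
$$h\le C\big((D/R)^{1/e_L}+\log D\big)\log D\tag{3}$$
*heads that is robustly correct on each prompt of length $T$ with probability at least $1-1/D$. In the infinity norm, $d=O(D+\log T)$ suffices. The same head bound is attained by unique hard attention.*

By averaging, every distribution on prompts of length $T$ has a fixed model with robust accuracy at least $1-1/D$.

**Mechanism.** Blocks of positions ever closer to the end maintain the list of types not yet seen. In parallel, the tokens after each block's reference point merge lists of new arrivals. After $\ell$ layers a reader knows about $h^\ell$ arrivals. It places them in its query and attends only to reported absences that they do not cancel. One read can then take over the work of about $h^\ell$ earlier readers. Appendix D gives the construction.

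**Corollary 3.3 (Depth–head–slot law).** *Fix $\eta\in(0,1/5]$, and use Euclidean noise at any width or coordinatewise noise with $d\le D^2$. Let $h^*$ be the least number of heads giving robust accuracy $2/3$ on $\mu_D$. For large $D$, all $L\ge1$ and all $1\le R\le D$,*
$$\boxed{\Omega\!\left(\frac{(D/R)^{1/e_L}}{\log^3D}\right)\le h^*\le O\!\left((D/R)^{1/e_L}\log^2D\right).}\tag{4}$$
*For $R=1$, the least sufficient depth is:*

- *$\Theta(\sqrt{\log D/\log\log D})$ if $h=\lceil\log^aD\rceil$ for a fixed $a>2$;*
- *$(1+o(1))\sqrt{2\log D/\log h}$ if $\log\log D=o(\log h)$ and $\log h=o(\log D)$.*

*Proof.* Rearranging (2) and (3) gives (4). In both depth regimes, (2) requires $e_L\ge\log D/\log(O(h\log^3D))$. By (3), it suffices that $e_L\ge\log D/\log(h/(2C\log D))$. Both quantities tend to infinity, and $e_L\sim L^2/2$. □

For one slot, the head counts at depths $1,2,3,4$ are $D$, $D^{1/2}$, $D^{1/4}$ and $D^{1/7}$, up to polylogarithmic factors. A single task thus separates each constant depth from the next by a polynomial factor.

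Copying each head $2s+1$ times and voting makes the construction tolerate $s$ hidden whole-head corruptions per layer. For polylogarithmic $s$, the exponent is unchanged.

### 3.3 Removing the mask, or generating more tokens

**Proposition 3.4.** *Let the sums in (1) run over all positions, and let $\eta\le1/5$. For every $D$ and $T$, a model with $L=2$ and $h=R=1$ is robustly correct on every prompt. It uses no positional information and has scores of size $O(\log N)$.*

A causal model can instead fill its slots with a chain of thought. Call the slots *generated* if each slot's token is a function of the final-layer state at the preceding position. We allow a total alphabet of up to $D^{10}$ symbols.

**Theorem 3.5 (Generated slots).** *Under the hypotheses of Theorem 3.1, but with $R$ generated slots,*
$$D\le R\,W^{L(L+1)/2}.\tag{5}$$
*In particular, if $h$, $1/\eta$ and $\log d_*$ are at most polylogarithmic in $D$ and $L=o(\sqrt{\log D/\log\log D})$, then $R\ge D^{1-o(1)}$.*

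The last conclusion is nearly optimal, since $D$ slots can each check one type with one head and one layer.

## 4 An omitted type looks like a late one

We prove the lower bounds for *selector networks*. These use unique hard attention and discard nothing: $z_u^{\ell+1}$ is the tuple consisting of $z_u^\ell$ and the $h$ selected layer-$\ell$ states. A layer-$\ell$ state is thus a tuple of $(h+1)^\ell$ layer-zero states. Scores and readout are arbitrary, so selector networks simulate all unique hard attention models. Appendix C reduces robust softmax models to them.

Set
$$t=\lceil20\log D\rceil,\qquad B=4800ht^2,\qquad \ell^+=\max(\ell,1).$$
The *cut at $m$* divides a prompt of length $2D$ into a *prefix* and a *window* consisting of its last $m$ positions. Given $m$ and $\ell$, let $\mathrm{ans}_a(q,x)$ be the layer-$\ell$ prefix state that head $a$ of layer $\ell+1$ ranks first for query state $q$. By causality, it depends only on $q$ and the prefix of $x$.

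**Proposition 4.1 (Cut bound).** *Assume $h,L,R\le D$ and $0\le\ell<L$. Let $1\le m\le D$, with $m\le D/(8h)$ if $\ell\ge1$. For each window position or blank slot $u$, put $q=z_u^\ell(X)$. Then*
$$\Pr\big[\mathrm{ans}_a(q,X)\ne\mathrm{ans}_a(q,X^{-j})\text{ for some }a\big]\le B^{\ell^+}/m.\tag{6}$$
*For a generated slot, the bound holds with an additional factor $(h+1)^\ell$.*

The prefix sees the same change whether $j$ is deleted or swapped with a filler in the window. The swap preserves the distribution of $X$, so its effect is controlled by average sensitivity. Appendix B makes this precise. Applying the proposition at a different cut in each layer gives the following.

**Proposition 4.2.** *Let $R'=R$ for blank slots and $R'=R(h+1)^{L-1}$ for generated slots. If $R'(200B)^{e_L}\le D/10$, then every selector network has accuracy at most $0.55$ on $\mu_D$.*

*Proof.* The hypothesis implies $h,L,R\le D$. Define
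$$m_L=R',\qquad m_\ell=(200B)^{\ell^+}m_{\ell+1}\quad(0\le\ell<L).$$
Then $m_0=R'(200B)^{e_L}\le D/10$, and $m_\ell\le D/(8h)$ for $\ell\ge1$. Let $S_\ell$ consist of the last $m_\ell$ prompt positions and all slots.

Call $(X,j)$ *good* if both of the following hold:

- type $j$ lies outside $S_0$;
- for every $\ell<L$ and $u\in S_{\ell+1}$, the event in (6) does not occur at the cut $m_\ell$.

By Proposition 4.1, the probability of not being good is at most
$$\frac{m_0}{2D}+\sum_{\ell<L}(m_{\ell+1}+R')\frac{B^{\ell^+}}{m_\ell}\le\frac1{20}+2\sum_{\ell\ge0}200^{-\ell^+}<0.1.$$

For a good pair with blank slots, we claim that the layer-$\ell$ states on $S_\ell$ agree in the runs on $X$ and $X^{-j}$. This holds at $\ell=0$. Suppose it holds at $\ell$, and take $u\in S_{\ell+1}\subseteq S_\ell$. Its query is the same in both runs, as are all candidates beyond the cut $m_\ell$. Goodness says that each head's best prefix candidate is also the same. Hence $z_u^{\ell+1}$ agrees.

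For generated slots, apply this induction first to the prompt alone. The final state at position $2D$ agrees, so the first generated token agrees. Include that slot and repeat.

The two outputs therefore coincide on every good pair, and exactly one of them is correct. □

## 5 Relation to prior theory

**Heads and slots.** The coverage task, the head–slot accounting and the use of bounded adversarial noise on reads come from Anonymous (2027). That paper's laws are exact and worst-case for one static round. Ours holds at all depths, with bounded error and polylogarithmic slack. Yu et al. (2026) and Rajaraman et al. (2026) give other head-count bounds for a single layer. London and Kanade (2025) characterize polynomial padding through circuit classes. Merrill and Sabharwal (2025) use padding to simulate unmasked attention with masked attention. Our results show that shallow robust simulations with few heads need nearly linear padding.

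**Encoders and decoders.** The closest separation is due to Chen, Peng and Wu (2024), following a conditional one by Ewer et al. (2024). For a composition task on $n$ tokens, they show that an $L$-layer decoder needs the product of heads, dimension and precision to exceed $n^{2^{-4L}}$, while $O(\log L)$ encoder layers suffice. Their bound reaches depths of order $\log\log n$. We share their idea of exploiting successively shorter suffixes, which earlier tokens cannot observe.

Our separation uses one task for all depths and a two-layer, one-head encoder. It reaches depth $\sqrt{\log n/\log\log n}$ and has a matching exponent. Neither theorem contains the other: they limit width and precision, whereas we require robustness or unique hard attention.

**Restrictions and sensitivity.** Hahn (2020) introduced restrictions for hard attention, and Hao et al. (2022) placed such models in $\mathsf{AC}^0$. Amiri et al. (2025) obtain chain-of-thought lower bounds for sensitive functions such as parity. Coverage is an AND of ORs and is easy for hard-attention encoders, so sensitivity alone does not explain its difficulty.

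We use several established tools: the switching lemma (Håstad, 1986), its application to average sensitivity (Boppana, 1997), Maurey's sampling argument (Pisier, 1981) and the Gumbel-max identity. Parallel merging by attention (Sanford et al., 2024) and simulation of hard attention by large scores (Yang et al., 2024) are also standard. The new steps are the exchange of omissions for late arrivals at nested cuts, the first-layer estimate that makes the exponent exact, and the cancellation construction.

**Conclusion.** For robust causal attention, the static threshold extends to a law in which capacity is linear in slots and has degree $1+\binom L2$ in heads. We do not determine the optimal exponent for models that must be correct on every prompt, although the lower bound applies to them. The results are asymptotic and concern shuffled inputs, so they are not a quantitative account of any benchmark.

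## A Decision lists and restrictions

A *decision list of width $w$* is an ordered list of labeled conjunctions, called terms, each with at most $w$ literals. It returns the label of the first satisfied term. Labels are arbitrary, and every input must satisfy some term.

A *restriction of rate $p$* leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit, independently. The *average sensitivity* of a function is the expected number of single-bit flips that change its value at a uniform input.

**Lemma A.1.** *A decision list of width $w\ge1$ has average sensitivity at most $2w$. For each integer $r\ge1$, after a restriction of rate $p\le1/(20w)$ it has a decision tree of depth at most $r$, except with probability $2^{-r}$.*

Both facts are classical. We include Razborov's encoding proof of the second (see Beame, 1994) to show that non-Boolean labels cause no difficulty.

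*Proof.* Take an edge of the cube whose endpoints have different first satisfied terms. At the endpoint with the earlier term, the flipped variable belongs to that term. Each vertex accounts for at most $w$ such edges, which proves the first claim.

For the second, consider the tree that takes the first term not yet falsified and queries all its free variables. It stops if the term is satisfied and repeats otherwise. Suppose that under a restriction $\rho$ some path makes $r$ queries, and truncate the first such path there. It visits terms $T_1,\dots,T_k$ and queries nonempty sets of variables $U_1,\dots,U_k$.

Extend $\rho$ to $\rho'$ by setting each $U_i$ to agree with $T_i$. For each queried variable, record its index in the term, its value on the path, and whether it is last in its set. There are at most $(4w)^r$ records.

The record and $\rho'$ determine $\rho$. Indeed, $T_1$ is the first term not falsified by $\rho'$, and the record identifies $U_1$. After resetting $U_1$ to its path values, $T_2$ is the first term not falsified, and so on. Since $\Pr[\rho]=(2p/(1-p))^r\Pr[\rho']$, the failure probability is at most $(8pw/(1-p))^r\le2^{-r}$. □

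Now suppose that a selector network's prompt is a function of Boolean variables. Suppose also that, on some initial segment of positions, all states at one layer have decision trees of depth at most $2t$. We use two steps.

**Advance.** Each head's selection in the next layer is a decision list of width $4t$. Its terms conjoin a leaf of the querying position's tree with a leaf of a visible position's tree, ordered by score and then by position. Apply a restriction of rate $1/(80t)$. Except with probability $Nh2^{-t}$, every selection has depth at most $t$. Every next-layer state then has depth at most $2t+ht\le3ht$.

**Shrink.** A tree of depth $3ht$ is a decision list of that width. Apply a restriction of rate $1/(60ht)$. Except with probability $N2^{-t}$, all the new states have depth at most $t$, so we may advance again.

An advance followed by a shrink has rate $1/B$.

## B Proof of the cut bound

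**A cube of postponements.** Given $X$, match the types to the filler positions by a uniform bijection. Each type now has two *seats*: its own position and its matched position. Equivalently, first assign disjoint pairs of seats uniformly to the types, then let each type choose a seat by an independent fair coin.

Call a type *crossing* if it has one seat on each side of the cut, and let $\Lambda$ be the set of crossing types. Let $\omega$ record all seat pairs and the choices of the non-crossing types. Given $\omega$, the prompt is determined by a uniform vector $y\in\{0,1\}^\Lambda$, where $y_i=1$ means that $i$ takes its prefix seat. Each layer-zero state in the prompt depends on at most one variable.

Let $\mathrm{Bad}(X)$ be the set of $j$ for which the event in (6) occurs. All these types lie in the prefix. Let $Z$ be the set of $i\in\Lambda$ for which flipping $y_i$ changes some $\mathrm{ans}_a(q,\cdot)$, with $q=z_u^\ell(X)$ *held fixed*. Deleting a crossing type from the prefix and moving it to its other seat produce the same prefix. Hence $\mathrm{Bad}(X)\cap\Lambda\subseteq Z$.

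Let $f$ be the number of fillers in the window. Given $X$, each prefix type is crossing with probability $f/D$. The variable $f$ is hypergeometric, with mean $m/2$ and variance at most $m/4$, so $\Pr[f<m/4]\le4/m$. Therefore
$$\Pr[j\in\mathrm{Bad}(X)]\le\frac4m+\frac4m\,\mathbb E\Big[|\mathrm{Bad}(X)|\frac fD\Big]\le\frac{4+4\,\mathbb E|Z|}{m}.\tag{7}$$

It remains to bound $\mathbb E|Z|$. The next lemma shows that the first layer of the prefix needs no restriction. Without it, we would lose a factor of about $h$ in every later layer.

**Lemma B.1.** *Let $m\le D/(8h)$. Except with probability $8D^22^{-t}$ over $\omega$, every layer-one prefix state has a decision tree in $y$ of depth at most $2t$.*

*Proof.* Let $P$ be the set of prefix seats of crossing types, so $|P|\le m$. For $e\in\{0,1\}$, let $X^{(e)}$ be the prefix obtained by setting every $y_i=e$. Let $I^{(0)}$ be the filler positions of $X^{(0)}$, and let $I^{(1)}$ be the non-filler positions of $X^{(1)}$. Both sets contain $P$. Both have one element for each type with a prefix seat, and so have size at least $D-m\ge D/2$.

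Given $X^{(e)}$ and $|P|$, the set $P$ is a uniform subset of $I^{(e)}$ of that size. For $e=0$, this follows by permuting the seats in $I^{(0)}$. For $e=1$, permute the seats in $I^{(1)}$ and relabel the types so that $X^{(1)}$ is unchanged. These operations preserve the conditional law of $\omega$ and act transitively on the possible sets $P$.

Fix $e$ and a possible layer-zero query state $(v,\sigma)$ with $v$ in the prefix. For each head, scan the visible positions of $I^{(e)}$ in order of preference under $X^{(e)}$, stopping at the first position outside $P$. Call the scanned members of $P$ *exposed*.

The scans meet at most $h$ nonmembers in total. If $t$ members are exposed, then at least $t$ of the first $h+t$ distinct positions inspected are members. The membership indicators of adaptively inspected distinct positions of a uniform subset have the same law as those of fixed positions. The probability is thus at most
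$$\binom{h+t}{t}\Big(\frac{2m}{D}\Big)^t\le\Big(\frac{h+1}{4h}\Big)^t\le2^{-t}.$$
There are at most $8D^2$ choices of $(e,v,\sigma)$. Suppose each exposes fewer than $t$ positions.

To compute the layer-one state at $v$, query its own variable, if it has one, to learn $\sigma$. Then query the positions exposed for $(v,\sigma)$ with $e=0$ or $e=1$. Any other visible position in $P$ loses in every head, whichever value $e$ its variable takes. The reason is that the corresponding scan stopped at a preferred position outside $P$, whose token does not depend on $y$. These at most $2t$ queries therefore determine all selections. □

**Window positions and blank slots.** If $\ell=0$, the query depends on at most one variable. Once that variable is fixed, each answer is a decision list of width one. Lemma A.1 gives $\mathbb E|Z|\le1+2h$, and (7) gives (6).

For $\ell\ge1$, apply $\ell-1$ advance–shrink pairs followed by one advance. The combined rate is
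$$p=B^{-(\ell-1)}/(80t).$$
We follow two computations through these same restrictions.

- Starting from layer zero on all positions up to $u$, we obtain a tree of depth at most $3ht$ for the query $q=z_u^\ell$.
- Starting from layer one on the prefix, using Lemma B.1, we obtain trees of depth at most $2t$ for all layer-$\ell$ prefix states. This already holds before the last advance.

Since $N\le3D$ and $h,\ell\le D$, the total failure probability is at most $(12D^3+8D^2)2^{-t}\le1/(2D)$.

Let $\Phi$ be the final set of free variables, and complete the restrictions with uniform bits to obtain $y$. Given $\omega$ and $y$, each variable belongs to $\Phi$ with probability $p$. Thus
$$\mathbb E|Z\cap\Phi|=p\,\mathbb E|Z|.\tag{8}$$

Condition on successful $\omega$ and restrictions, and then on the leaf reached in the query's tree. This fixes $q$ and at most $3ht$ variables of $\Phi$. The other free variables remain uniform. Each of the $h$ answers to $q$ is a decision list of width $2t$ in them, and so has average sensitivity at most $4t$. The conditional expectation of $|Z\cap\Phi|$ is therefore at most $3ht+4ht$.

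Failures contribute at most one, because $|Z|\le D$. By (8),
$$\mathbb E|Z|\le8ht/p=640ht^2B^{\ell-1}.$$
Substitution into (7) proves (6).

**Generated slots.** Here the query need not have a shallow tree. It does belong to a fixed family of at most
$$(N\cdot D^{10})^{(h+1)^\ell}\le2^{E},\qquad E=t(h+1)^\ell,$$
possible states. Apply $\ell^+-1$ advance–shrink pairs to the prefix. As above, its layer-$\ell$ states then have depth at most $2t$, except with probability $1/(2D)$. For $\ell=0$ this holds without Lemma B.1.

Apply one more restriction of rate $1/(80t)$. Use Lemma A.1 with $r=2E$ for every head and every possible query. Except with additional probability $h2^{-E}\le1/(2D)$, all the answers have depth at most $2E$. In that case $|Z\cap\Phi|\le2hE$, whichever query occurs.

Equation (8), with $p=B^{-(\ell^+-1)}/(80t)$, now gives
$$\mathbb E|Z|\le240ht^2(h+1)^\ell B^{\ell^+-1}.$$
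Equation (7) completes the proof of Proposition 4.1. □

## C Proof of the lower bounds

**Lemma C.1.** *For every model (1), with blank or generated slots, there is a random selector network with the same depth and slots and with $h\kappa$ heads, where*
$$\kappa=\lceil4\eta^{-2}\ln(20NLhd_*)\rceil,$$
*that has the following property. On each prompt, with probability at least $0.9$, its output is one that the model produces under admissible noise.*

*Proof.* Replace each head by $\kappa$ selector heads. Add an independent standard Gumbel variable to the score for each layer, new head and ordered pair of positions. This is allowed because states record positions. Simulate (1), replacing each read by the average of its $\kappa$ selected values. The simulated state is a function of the selector state.

Reveal the reads in order of position and then layer. Given the earlier reads, the Gumbel-max identity makes the $\kappa$ selections independent samples from the current softmax distribution. Let $V$ be the value diameter. There is no error if $V=0$, so assume $V>0$.

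In the infinity norm, Hoeffding's inequality bounds the probability of an error above $\eta V$ by $2d\,e^{-2\kappa\eta^2}$. In the Euclidean norm, the expected error is at most $V/\sqrt\kappa\le\eta V/2$, and changing one sample moves the error by at most $V/\kappa$. McDiarmid's inequality gives failure probability at most $e^{-\kappa\eta^2/2}$.

A union bound over the $NLh$ reads shows that all errors are admissible with probability at least $0.9$. □

**Theorems 3.1 and 3.5.** Both statements are immediate if one of $h,L,R$ exceeds $D$, so assume otherwise. For unique hard attention, Proposition 4.2 gives $D<10R'(200B)^{e_L}$. This is (2) for blank slots. For generated slots, use $h+1\le200B$ and $e_L+L-1=L(L+1)/2$ to obtain (5).

For softmax, Lemma C.1 gives a random selector network with expected accuracy at least $0.9\cdot2/3=0.6$. Fix a realization with at least that accuracy. It has $h\kappa=O(h\eta^{-2}\log(Dd_*))$ heads, and the same argument applies. □

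## D Proof of attainment

We first construct a hard-attention model with finitely many states, in which a head returns the whole selected state. We then realize it with noisy softmax.

**Listing a small set.** Suppose each visible position *offers* a subset of $[D]$, determined by its state and the reader's state. Let $S$ be the union of the offers. Give each of $J$ heads an independent uniform ordering of $[D]$. A head scores a position by the earliest type in its offer, with empty offers ranked last. When $S$ is nonempty, the reader obtains $J$ independent uniform samples from $S$.

If at most $c$ distinct types appear, the reader takes them to be $S$. Otherwise it raises a flag and stores an empty list. The *ideal* operation returns $S$ when $|S|\le c$, and otherwise raises the flag and stores an empty list.

To compare the two, split a nonempty $S$ into $n=\min(|S|,c+1)$ parts, each of size at least $|S|/(2n)$. The operations agree whenever every part is sampled. For fixed $S$, they therefore disagree with probability at most
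$$(c+1)e^{-J/(2c+2)}.\tag{9}$$

**Parameters.** Set
$$b=\max\{2,\lceil(D/R)^{1/e_L}\rceil\},\qquad c=12b+\lceil2\log D\rceil,\qquad J=\lceil(2c+2)\ln(12D^2(c+1))\rceil.$$
Let $g\ge0$ be the least integer with $Rb^g\ge D/(2b)$. Then $g\le e_L-1=1+2+\dots+(L-1)$. We can therefore write
$$g=g_1+\dots+g_{k-1},\qquad1\le g_r\le r,\qquad k\le L.$$
If $g=0$, take $k=1$. If $g\ge1$, minimality gives $Rb^g<D/2$.

Take $R$ complete $b$-ary trees of height $g$, and assign each type to an independent uniform leaf of this forest. The types below a node form its *bucket*. Stage $r\le k$ uses the nodes of height $a_r=g_1+\dots+g_{r-1}$. There are $m_r=Rb^{g-a_r}$ of them, with $m_1\le D$ and $m_k=R$.

Put $\tau_r=T-2m_r$ for $r<k$ and $\tau_k=T$. Positions $\tau_r+1,\dots,\tau_r+m_r$ are the *stage-$r$ readers*, one for each stage-$r$ bucket. Readers of different stages are disjoint and appear in order of stage. The stage-$k$ readers are the slots.

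Let $M_r$ be the set of types absent from positions $1,\dots,\tau_r$. For $r<k$, let $Y_r$ be the set of types occurring in the *segment* $(\tau_r,\tau_{r+1}]$. Then
$$M_{r+1}=M_r\setminus Y_r,\qquad|Y_r|\le2m_r.$$
On a complete prompt we also have $|M_r|\le2m_r$, since every type in $M_r$ must still arrive. The prompt is complete exactly when $M_k$ is empty.

We describe the computation assuming ideal listings and no flags.

**Collecting arrivals.** Each non-filler position $u$ in segment $r$ acts as a *collector*. After layer $i\le g_r$, it knows which types occur in $(\tau_r,u]$ among the height-$(a_r+i)$ bucket containing its own type.

For $i=1$, this takes one listing. For $i>1$, it uses one head for each of the $b$ child buckets. That head selects the latest visible position of the segment whose type lies in the child, if there is one. No later visible position of the segment has a type in that child, so the selected list is exhaustive. The collector takes the union of these lists.

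At layer $g_r$, each stage-$(r+1)$ reader performs the same operation on the whole of segment $r$ for its assigned bucket $U$. Since $g_r\le r$, it knows $Y_r\cap U$ by the end of layer $r$.

**Passing on the surviving absences.** We maintain the invariant that, after layer $r$, the stage-$r$ reader for bucket $U$ knows $M_r\cap U$.

In layer one, each stage-one reader lists the types of its bucket that occur by position $\tau_1$ and takes the complement within the bucket. In layer $r+1$, the stage-$(r+1)$ reader for $U$ performs a listing in which the stage-$r$ reader for $U'$ offers
$$\big((M_r\cap U')\cap U\big)\setminus(Y_r\cap U).$$
This set is determined by the two states. The union of the offers is $M_{r+1}\cap U$, which preserves the invariant.

Flags persist. In layer $k$, each slot uses one further head to look for a flag from an earlier layer. Any remaining layers do nothing. The readout answers "complete" exactly when no slot has raised or found a flag and all slot lists are empty.

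A position has at most one collector role and one reader role, each using at most $J$ heads per layer. Thus $2J+1=O((b+\log D)\log D)$ heads suffice, which is (3).

**Error probability.** Fix a prompt and consider the run with ideal listings. If no flag is raised, all lists are exact and the answer is correct. If a flag is raised, the answer is "incomplete". An error therefore requires a flag on a complete prompt.

On a complete prompt, no flag is raised provided that each of the following counts is at most $c$:

- the number of types in a leaf;
- the number of types of $Y_r$ in a bucket of height $a_r+1$;
- the number of types of $M_r$ in a bucket of height $a_r$.

There are at most $5D$ such counts. Each is binomial with mean at most $2b$, so it exceeds $c$ with probability at most $(2eb/c)^c\le2^{-c}$. The ideal run errs with probability at most $5D2^{-c}\le1/(2D)$.

The ideal run performs at most $6D$ listings, and their sets do not depend on the heads' random orderings. By (9), all actual listings agree with the ideal ones except with probability $1/(2D)$. The total error is at most $1/D$.

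**Realization by noisy softmax.** There are finitely many states, so we can break score ties by position and scale the scores until each winner has weight at least $0.9$. A state consists of a position, a token, a flag and a bounded number of subsets of $[D]$.

In the infinity norm, use the state's binary encoding as the value, which has $O(D+\log T)$ coordinates. In the Euclidean norm, use its one-hot encoding. In either case, every coordinate of a noisy read is within $0.1+\sqrt2/5<1/2$ of the winner's value. Rounding recovers the selected state under all admissible noise. This proves Theorem 3.2. □

**Proposition 3.4.** Put $\beta=\ln(9N)$ and order the types cyclically. In layer one, a token of type $i$ gives score $2\beta$ to type $i+1$, score $\beta$ to type $i$, and score zero to everything else. Values are one-hot encodings of tokens. At least $0.9$ of the weight falls on type $i+1$ if it occurs, and on type $i$ otherwise. The token rounds its read and raises a flag if its successor is absent.

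In layer two, the slot gives score $2\beta$ to flagged tokens, $\beta$ to unflagged tokens with a type in $[D]$, and zero to the rest. The value is one on the second group and zero elsewhere. The noiseless read is at least $0.9$ if some type occurs and none is flagged, and at most $0.1$ otherwise. Thresholding at $1/2$ is therefore robust. A nonempty subset of a cycle that is closed under successor is the whole cycle, so the first case holds exactly for complete prompts. □
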